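# Censoring sets a floor on the bias from covariate outliers in the accelerated failure time model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted Gehan-type estimators reduce the bias caused by outlying covariates but do not remove it. We ask whether any method can remove it when a fraction $\eta$ of the covariate vectors is misrecorded independently of the errors, the true values being unrestricted. Without censoring, and for small $\eta$, this is possible for every unknown error distribution whose characteristic function has no zeros. We show that an arbitrarily small amount $\kappa$ of censoring changes the answer. For every sufficiently smooth positive error density with a finite mean, identification fails in two situations. In the first, censoring at rate $\kappa$ depends on the true covariates, and the density may be known up to location. In the second, censoring is purely administrative and a fraction at most $\kappa$ of long-term survivors is mixed into the errors. For supersmooth errors, including the normal, logistic and extreme value laws, we find the worst-case half-length of the identified interval, with its exact constant, as $\kappa\to0$. In the first situation we also find its order uniformly for small $\eta$. It follows that the order-$\eta$ bias bound of the weighted Gehan estimator cannot be improved once $\kappa\ge\eta$. For bounded covariates and small $\eta$, an estimator that does not use the error distribution attains the exact constant under arbitrary within-cluster dependence.

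## 1. Introduction

Failure times in medical studies are often clustered and censored, and some of the accompanying covariates are recorded wrongly. The accelerated failure time (AFT) model is usually fitted to such data with the monotone Gehan estimating function (Fygenson and Ritov 1994; Jin et al. 2006). Naranjo and Hettmansperger (1994) and Heller (2007) introduced weights that limit the influence of outlying covariates in rank regression. Fu et al. (2020) combined such weights with weights for cluster size and correlation. In their simulations, 5% of the values of one covariate are shifted independently of the errors. Weighting lowers the absolute bias from about 0.5 to between 0.08 and 0.11, and doubling the number of clusters does not lower it further.

Under arbitrary contamination, a bias proportional to the outlier fraction is unavoidable (see Chen et al. 2018). A recording error that is independent of the regression error is more benign, because it only shifts the mean of the log failure time. For uncensored data, the bias from mean shifts can be removed. Cai and Jin (2010) and Kotekal and Gao (2024) obtained minimax rates for a normal location parameter by Fourier methods, and Diakonikolas, Iakovidis, Kane and Liu (2026) treated general known error laws. Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtained consistency in regression with clean Gaussian covariates and contaminated responses. For censored data, Salibian-Barrera and Yohai (2008) studied breakdown points, and Beyhum and Van Keilegom (2021) studied a vanishing fraction of mean shifts. These results leave open whether the bias seen by Fu et al. (2020) belongs to their estimator or to the problem.

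In this paper, we construct models that have different regression coefficients and exactly the same law of the observed data. One construction uses censoring that depends on the true covariates. That dependent censoring can obstruct identification is classical (Tsiatis 1975; Peterson 1976); here we determine by how much. The other construction uses only a fixed end of follow-up. For supersmooth errors, both give the same sharp bound. Matching characteristic functions on an interval is the device of the mean-shift papers above, and we implement it with the interpolation formula behind Bernstein's inequality (Boas 1954, Chapter 11). The new step is to make censoring absorb the remaining discrepancy exactly.

Section 2 gives the model and the limits of identification. Section 3 presents the estimator, Section 4 evaluates the bounds in examples, and Section 5 discusses their scope. Proofs are in the appendices.

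## 2. Limits of identification

### 2.1 The AFT model with misrecorded covariates

There are $N$ independent clusters of fixed sizes $n_1,\dots,n_N$. The log failure time of member $k$ of cluster $i$ is
$$Y_{ik}=X_{ik}^{\rm T}\beta+\epsilon_{ik}.$$
Let $C_{ik}$ be the log censoring time, possibly infinite, and let $W_{ik}$ be the recorded value of $X_{ik}$. We observe $W_{ik}$, $\tilde Y_{ik}=Y_{ik}\wedge C_{ik}$ and $\Delta_{ik}=I(Y_{ik}\le C_{ik})$.

All members share one marginal law, and dependence within clusters is arbitrary. A *model* consists of $\beta$ and the law of $(X,W,\epsilon,C)$ for one member. We always assume that
$$\epsilon \text{ is independent of }(X,W,C),\qquad P(W\ne X)\le\eta. \tag{1}$$
Failure and censoring are therefore independent given the true covariates. With $Z=(X-W)^{\rm T}\beta$, we have $Y=W^{\rm T}\beta+Z+\epsilon$ and $P(Z\neq0)\le\eta$. The error law is denoted by $F$ and its characteristic function by $\phi_F$. The target is $u^{\rm T}\beta$ for a fixed unit vector $u$.

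### 2.2 Two censoring schemes

Fix a reference law $F_0$ with density $f$, survival function $\bar F_0$ and characteristic function $\phi$. For $0<\kappa<1$, consider two classes of models.

- In $\mathcal P_1(\eta,\kappa)$, $F$ is a translate of $F_0$ and the censoring rate is at most $\kappa$.
- In $\mathcal P_2(\eta,\kappa)$, $C$ is independent of $(X,W,\epsilon)$. Follow-up ends at some finite $\tau$, so that $C\le\tau$ and $P(C=\tau)>0$, and we require $P(Y>\tau)\le\kappa$. The error law is $(1-\kappa_1)F_0(\cdot-\mu)+\kappa_1H$, where $\kappa_1\le\kappa$, $|\mu|\le1$ and $H$ is a law on $(\tau,\infty)$.

In the second class, $H$ describes long-term survivors, and the overall censoring rate may be large.

Two models are *equivalent* if they give the same law of $(W,\tilde Y,\Delta)$. Define
$$R_j(\eta,\kappa)=\tfrac12\sup\{|u^{\rm T}(\beta_+-\beta_-)|:\ \beta_\pm\text{ belong to equivalent models in }\mathcal P_j(\eta,\kappa)\}.$$
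If members are generated independently given their recorded covariates, equivalent models give the same law for the whole sample. For every $N$ and every $r<R_j$, each estimator thus errs by more than $r$ with probability at least $1/2$ in some model of the class.

### 2.3 The size of the floor

Put $s(x)=\sin(|x|\wedge\pi/2)$ and $q(x)=s(x)/\{1+s(x)\}$. Define
$$J(\theta)=\inf_a E\,q(a+\theta^{\rm T}W),\qquad B(\eta)=\sup\{u^{\rm T}\theta:J(\theta)\le\eta\}.$$
Let $\eta^*=\{1-\sup P(W\in\mathcal H)\}/2$, with the supremum taken over affine hyperplanes $\mathcal H$. If $W$ has a density, then $\eta^*=1/2$.

For two independent members, the population form of the weighted Gehan function is
$$U_h(b)=E\big[h(W)h(W')\Delta\,(W-W')\,I(\tilde Y-b^{\rm T}W\le\tilde Y'-b^{\rm T}W')\big].$$
Here $h$ is positive and continuous, and $h(w)(1+\|w\|)$ is bounded. The Mahalanobis weight of Fu et al. (2020), with fixed location and scatter, has these properties.

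We use the following conditions.

C1. $\beta$ lies in a compact set $\mathbb B\subset\mathbb R^p$ with nonempty interior.

C2. $W$ has a fixed law with $E\|W\|<\infty$, which is not concentrated on an affine hyperplane.

C3. $f$ is positive, has a finite first absolute moment, and $|\phi(t)|+|\phi'(t)|=O(|t|^{-6})$.

C4. $\phi$ has no zeros. For some $c_0,\gamma>0$, as $|t|\to\infty$, $\log|\phi(t)|\sim-c_0|t|^\gamma$ and $|\phi'(t)|\le\exp[-\{c_0+o(1)\}|t|^\gamma]$.

Under C4, write $t_\kappa=\{c_0^{-1}\log(1/\kappa)\}^{1/\gamma}$.

**Theorem 1.** *Under C1–C3, $R_1(\eta,\kappa)>0$ for all $\eta,\kappa>0$. It suffices that a single covariate be misrecorded.*

**Theorem 2.** *Under C1–C3, $R_2(\eta,\kappa)>0$ for all $\eta,\kappa>0$. The equivalent models can be chosen with $C\equiv\tau$, for any sufficiently large $\tau$, and with error densities whose characteristic functions have no zeros.*

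**Theorem 3.** *Under C1–C4, for $0<\eta<\eta^*$ and $j=1,2$,*
$$\lim_{\kappa\to0}t_\kappa R_j(\eta,\kappa)=B(\eta).$$

**Theorem 4.** *Assume C1–C4 and fix $\kappa_0<2\eta^*$. There are $\eta_0,K>0$ such that, for $0<\eta\le\eta_0$ and $0<\kappa\le\kappa_0$,*
$$\frac{\eta}{K\{\log(e+\eta/\kappa)\}^{1/\gamma}}\le R_1(\eta,\kappa)\le\frac{K\eta}{\{\log(e+\eta/\kappa)\}^{1/\gamma}}.$$
*In every model of $\mathcal P_1(\eta,\kappa)$, the function $U_h$ has a zero, and all its zeros lie within $K\eta$ of $\beta$.*

Theorem 3 shows that the floor falls only logarithmically as censoring is reduced. Theorem 4 shows that, once the permitted censoring rate reaches the outlier rate, no method improves on the worst-case bias of the weighted Gehan estimator by more than a constant factor. This is so even for methods that know $f$.

## 3. An estimator for an unknown error distribution

In this section $F$ is arbitrary. We assume that an upper bound $\eta$ is known, together with the constants in the following condition.

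C5. $C=C^0\wedge C^1$. The time $C^0$ is independent of $(X,W,\epsilon)$, and $G(y)=P(C^0>y)$ is continuous and at least $\pi_0>0$ on $\mathbb R$. The time $C^1$ satisfies $P(Y>C^1)\le\kappa$.

This covers $\mathcal P_1$, with $C^0=\infty$. It also covers the models of $\mathcal P_2$ in which $C$ has no atoms below $\tau$ and $P(C=\tau)\ge\pi_0$.

Let $\mathbb P_N$ denote the average $N^{-1}\sum_in_i^{-1}\sum_k$. Put
$$\xi_N=\kappa+(\log N/N)^{1/2},\qquad l_N=\log(1/\xi_N),\qquad q_0(x)=\frac{|\sin x|}{1+|\sin x|}.$$
We use an $N^{-2}$-net of $\mathbb B$ for slopes $b$ and an $N^{-1}$-net of $[0,2\pi]$ for phases $\alpha$, both of polynomial size. The frequencies are $t=j/N$, $1\le j\le N^2$. The procedure combines inverse censoring weights (Koul et al. 1981) with pairwise tests in the manner of Le Cam (1973) and Birgé (1983).

Step 1. Compute $\hat Q_0(y)=\mathbb P_NI(\tilde Y\le y,\Delta=0)$, $\hat Q_1(y)=\mathbb P_NI(\tilde Y\ge y)$ and
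$$\hat G(y)=\max\Big[\pi_0,\ \exp\Big\{-\int_{(-\infty,y)}d\hat Q_0/\hat Q_1\Big\}\Big].$$
Write $\hat E\psi(W,Y)=\mathbb P_N\{\Delta\,\psi(W,\tilde Y)/\hat G(\tilde Y)\}$.

Step 2. Let $\hat t$ be the largest frequency such that $\max_b|\hat Ee^{it(Y-b^{\rm T}W)}|\ge\xi_Nl_N^3$ at all frequencies $t\le\hat t$.

Step 3. At frequency $t$, the candidates are the functions $\ell(w)=\alpha+tb^{\rm T}w$. For two candidates, put $x=(\ell-\ell')(W)/2$ and
$$S_t(\ell,\ell')=\hat E\left[\frac{\operatorname{sgn}(\sin x)}{1+|\sin x|}\sin\{tY-(\ell+\ell')(W)/2\}\right].$$
Retain $\ell$ if $S_t(\ell,\ell')>0$ for every $\ell'$ with $\mathbb P_Nq_0(x)>\eta+1/l_N$.

Step 4. Retain a slope $b$ if it belongs to a retained candidate at every frequency $t\le\hat t$. Let $\hat\vartheta$ be the midpoint of the range of $u^{\rm T}b$ over retained slopes. Set $\hat\vartheta=0$ if this is undefined.

Define $J_0$ as $J$ with $q_0$ in place of $q$, and let
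$$\Theta_0(\eta)=\{\theta:J_0(r\theta)\le\eta\text{ for }0\le r\le1\},\qquad B_0(\eta)=\sup_{\theta\in\Theta_0(\eta)}u^{\rm T}\theta .$$
Lemma 3 shows that $\Theta_0(\eta)$ is bounded for small $\eta$ and that $B_0(\eta)/B(\eta)\to1$ as $\eta\to0$. If $W$ is bounded, then $B_0(\eta)=B(\eta)$ for all small $\eta$.

**Theorem 5.** *Assume C1, C2 and C5, and suppose that $\Theta_0(\eta)$ is bounded. Let $N\to\infty$ and $\kappa=\kappa_N\to0$, where $\kappa=0$ is allowed. Put*
$$t_N(F)=N\wedge\inf\{t>0:|\phi_F(t)|\le\xi_Nl_N^4\}.$$
*For every $\zeta>0$,*
$$P\{t_N(F)\,|\hat\vartheta-u^{\rm T}\beta|>B_0(\eta)+\zeta\}\to0,$$
*uniformly over cluster sizes, within-cluster dependence, and models with $t_N(F)\ge1$.*

Without censoring, $t_N(F)\to\infty$ whenever $\phi_F$ has no zeros, and $\hat\vartheta$ is consistent. For small $\eta$, the failure of identification in Theorem 2 is therefore due to censoring.

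In both classes of Section 2, $|\phi_F|\ge|\phi|-2\kappa$. Under C4 and $N\kappa^2\ge\log N$, this gives $t_N(F)\ge\{1-o(1)\}t_\kappa$. Whenever $B_0(\eta)=B(\eta)$, the estimator then attains the bound of Theorem 3, including the constant.

## 4. Examples

Conditions C3 and C4 hold for the usual AFT error laws. With scale parameter $\sigma$, the limits in Theorem 3 read as follows.

| Error law | Asymptotic value of $R_j(\eta,\kappa)$ |
|---|---|
| Normal | $\sigma B(\eta)/\sqrt{2\log(1/\kappa)}$ |
| Logistic | $\pi\sigma B(\eta)/\log(1/\kappa)$ |
| Extreme value | $\pi\sigma B(\eta)/\{2\log(1/\kappa)\}$ |
| Student, $\nu>1$ degrees of freedom | $\sqrt\nu\,\sigma B(\eta)/\log(1/\kappa)$ |

For standard normal recorded covariates, Lemma 3 gives $B(\eta)\sim\sqrt{\pi/2}\,\eta$ as $\eta\to0$.

For a balanced binary $W$, the shift $Z$ is best read as an outlier in the response. Subadditivity of $q$ and $q_0$ gives $J=q/2$ and $J_0=q_0/2$. Hence
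$$B(\eta)=B_0(\eta)=\arcsin\{2\eta/(1-2\eta)\},\qquad 0<\eta<1/4 .$$

## 5. Discussion

The bias of the weighted Gehan estimator can be removed, for a small outlier fraction, when there is no censoring. Under the censoring assumption of Fu et al. (2020), its worst-case order cannot be improved when censoring may be at least as frequent as misrecording.

Our bounds are worst-case statements. They do not assert that the particular simulation design of Fu et al. (2020) is unidentified. They use the freedom of the true values of misrecorded covariates, and in Theorem 2 some of these values are far from the recorded ones. The limit in Theorem 3 is approached slowly, and the estimator serves to prove attainability rather than as a practical algorithm. We have not determined whether a known within-cluster dependence lowers the floor, or whether $B_0$ can be replaced by $B$ in Theorem 5 for unbounded covariates.

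## Appendix A: Proof of Theorem 1

For measures and functions, $\|\cdot\|$ denotes the total variation norm and the $L^1$ norm. We write $\hat\mu(\omega)=\int e^{i\omega y}\mu(dy)$, and $\delta_y$ is a point mass. In this appendix $K$ depends only on $f$ and may change between lines. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|g\|\le K(\|\hat g\|_2+\|\hat g'\|_2). \tag{2}$$
For $t\ge2$, put
$$A(t)^2=\int_{|\omega|\ge t-1}(1+\omega^2)^5\{|\phi(\omega)|^2+|\phi'(\omega)|^2\}\,d\omega .$$
By C3, $A(t)\to0$. Under C4, $A(t)\le\exp[-\{c_0+o(1)\}t^\gamma]$.

**Lemma 1.** *Let $0<\zeta<1$, $t\ge2$, $x\in\mathbb R$ and $d=(1-\zeta)x/t$. There is an odd signed measure $\nu$ such that $D=\delta_d-\delta_{-d}-\nu$ has the following properties.*

*(a) $\|\nu\|\le2s(x)$, and $\hat D=0$ on $[-t,t]$.*

*(b) $|D|\{|y|>L\}\le K_\zeta s(x)L^{-4}$ for $L\ge2$.*

*(c) There is a function $r$, depending only on $f$ and $t$, with $\hat r=\phi$ outside $(-t,t)$, such that*
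$$\|r^{(j)}\|\le KA(t),\qquad\|r^{(j)}*D\|\le KA(t)s(x),\qquad-1\le j\le4 .$$
*Here $r^{(-1)}$ is an integrable antiderivative of $r$.*

*Proof.* If $x=0$ or $|x|\ge\pi/2$, take $\nu=\delta_d-\delta_{-d}$, so that $D=0$. By symmetry it remains to treat $0<x<\pi/2$.

Extend $\sin(x\omega)$ from $[-1,1]$ to an odd function of period 4 that is symmetric about $\omega=1$. Its Fourier series gives, for $|\omega|\le1$,
$$\sin(x\omega)=\sum_{k\ge0}a_k\sin(y_k\omega),\qquad y_k=(k+\tfrac12)\pi,\qquad a_k=(-1)^k\frac{2x\cos x}{y_k^2-x^2}.$$
Setting $\omega=1$ gives $\sum|a_k|=\sin x$. The transform of $D_0=\delta_x-\delta_{-x}-\sum a_k(\delta_{y_k}-\delta_{-y_k})$ vanishes on $[-1,1]$.

Let $\psi_0\ne0$ be a real even Schwartz function whose transform is supported in $[-\zeta/2,\zeta/2]$. Put $\psi(y)=\int_y^\infty v\psi_0(v)^2dv$. This is a positive even Schwartz function, decreasing in $|y|$, whose transform is supported in $[-\zeta,\zeta]$. The measure $\psi D_0/\psi(x)$ therefore has zero transform on $[-(1-\zeta),1-\zeta]$. Let $D$ be its image under $y\mapsto(1-\zeta)y/t$. Part (a) follows from $\psi(y_k)\le\psi(x)$, and part (b) from the rapid decay of $\psi$.

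For (c), take $\hat r=\chi\phi$, where $\chi$ is even, zero on $[0,t-1]$, linear on $[t-1,t]$ and one beyond. By (2), $\|r^{(j)}\|\le KA(t)$ for $-1\le j\le5$. Finally,
$$\|r^{(j)}*D\|\le2|d|\,\|r^{(j+1)}\|+2s(x)\|r^{(j)}\|,$$
and $|d|\le\pi s(x)/2$. $\square$

For a signed measure $M$ on pairs $(v,c)\in\mathbb R\times(-\infty,\infty]$, let $\Pi M$ be the corresponding mixture of the laws of $\big((v+e)\wedge c,\ I(v+e\le c)\big)$, where $e\sim f$. The next lemma shows that censoring can imitate any small smooth change in the failure density.

**Lemma 2.** *Let $g$ have an absolutely continuous derivative, with $g,g',g''$ integrable. There is a signed measure $\sigma$ of total mass zero with $\|\sigma\|\le K(\|g\|+\|g'\|+\|g''\|)$, such that $\Pi\sigma$ has density $-g'$ on $\{\Delta=1\}$ and vanishes on $\{\Delta=0\}$.*

*Proof.* The hazard $f/\bar F_0$ is positive and integrable at $-\infty$, so it takes different values at two points $y_1,y_2$. For some $\ell>0$, the determinant
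$$f(y_1+y)\bar F_0(y_2+y)-f(y_2+y)\bar F_0(y_1+y)$$
is therefore nonzero on $|y|\le\ell$. Let $\chi_0$ be a smooth probability density supported in $(-\ell,\ell)$, and put $g_z(y)=g(y)\chi_0(y-z)$. On $|y-z|\le\ell$, solve
$$\sum_{j=1}^2\bar F_0(y-z+y_j)w_{zj}(y)=g_z(y),\qquad\sum_{j=1}^2f(y-z+y_j)w_{zj}(y)=-g_z'(y),$$
and set $w_{zj}=0$ elsewhere. Since $f$ is continuously differentiable, the $w_{zj}$ are absolutely continuous and
$$\int\|w_{zj}'\|\,dz\le K(\|g\|+\|g'\|+\|g''\|).$$
Differentiating the first equation and using the second gives
$$\sum_j\bar F_0(y-z+y_j)w_{zj}'(y)=0. \tag{3}$$

Define
$$\sigma(dv,dc)=-\sum_j\int\delta_{z-y_j}(dv)\,w_{zj}'(c)\,dc\,dz .$$
Its total mass is zero because each $w_{zj}$ has compact support. The censored part of $\Pi\sigma$ vanishes by (3). The failure density at $y$ is
$$\int\sum_jf(y-z+y_j)w_{zj}(y)\,dz=-\int g_z'(y)\,dz=-g'(y).\qquad\square$$

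Fix an interior point $\beta_0$ of $\mathbb B$ with nonzero first coordinate. Given $a,\theta,\zeta$ and $t\ge2$, put
$$\bar q=E\,q(a+\theta^{\rm T}W),\qquad\beta_\pm=\beta_0\pm(1-\zeta)\theta/t .$$
We suppose that $\beta_\pm$ lie in $\mathbb B$ and have nonzero first coordinates. This holds whenever $\|\theta\|/t$ is small.

**Proposition 1.** *There are equivalent models with slopes $\beta_\pm$ and error laws that are translates of $F_0$. Their misrecording probabilities are at most $\{1+KA(t)\}\bar q$, and their censoring rates are at most $KA(t)\bar q$.*

*Proof.* Given $W=w$, apply Lemma 1 with $x=a+\theta^{\rm T}w$. Then apply Lemma 2 with $g=-r^{(-1)}*D$, so that $-g'=r*D=f*D$ and $\|\sigma\|\le KA(t)s(x)$. The measure $\rho=\nu\otimes\delta_\infty+\sigma$ has total mass zero and satisfies
$$\Pi\delta_{(d,\infty)}-\Pi\delta_{(-d,\infty)}=\Pi\rho .$$
Its positive and negative parts $\rho^\pm$ have a common mass $m\le\{1+KA(t)\}s(x)$. The probability measures
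$$M_\pm=\{\delta_{(\pm d,\infty)}+\rho^\mp\}/(1+m)$$
thus satisfy $\Pi M_+=\Pi M_-$. All these measures depend measurably on $w$.

Draw $(V,C')$ from $M_\pm$ and, independently, $e\sim f$. With $\mathbf e_1$ the first coordinate vector, set
$$X=w+\frac{V\mp d}{\beta_{\pm,1}}\,\mathbf e_1,\qquad\epsilon=e\pm(1-\zeta)a/t,\qquad C=\beta_0^{\rm T}w+C'. \tag{4}$$
Then $Y=X^{\rm T}\beta_\pm+\epsilon=\beta_0^{\rm T}w+V+e$, so the two models are equivalent, and $\epsilon$ is independent of $(X,W,C)$.

Given $w$, the misrecording probability is at most $m/(1+m)\le\{1+KA(t)\}q(x)$. The censoring probability is at most $\|\sigma\|\le KA(t)q(x)$, because $s\le2q$. $\square$

Theorem 1 follows by taking $a=0$, $\theta$ a small multiple of $u$, and $t$ large.

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A.

**Proposition 2.** *There is $K_1$, depending only on $f$, with the following property. Suppose that $K_1A(t)\le\zeta\kappa$, $|a|\le t$ and $(1+\zeta)\bar q<\eta$. For every sufficiently large $\tau$, the class $\mathcal P_2(\eta,\kappa)$ contains equivalent models with slopes $\beta_\pm$ and $C\equiv\tau$. Their errors have densities, and their characteristic functions have no zeros.*

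*Proof.* Let $g_4(y)=y^3e^{-y}I(y>0)/6$, and define $g$ by $\hat g(\omega)=(1-i\omega)^4\phi(\omega)$. By (2), $g$ is integrable, and $g_4*g=f$. For $\kappa_1\in(\kappa/4,\kappa/2)$, put $\lambda=(1-\kappa_1)/\kappa_1\in(1,4/\kappa)$ and
$$E_L=\kappa_1(\lambda g+\delta_L),\qquad f_L=g_4*E_L=(1-\kappa_1)f+\kappa_1g_4(\cdot-L).$$
The error densities will be translates of $f_L$.

*Step 1: inverting $E_L$.* By Sard's theorem, choose $\kappa_1$ so that 1 is a regular value of $|\lambda\hat g|^2$. Since $\lambda\hat g(0)>1$ and $\hat g$ vanishes at infinity, $|\lambda\hat g|=1$ at finitely many points $\omega_1,\dots,\omega_n$, all nonzero. Moreover, $\big||\lambda\hat g(\omega)|-1\big|$ is at least a constant times $1\wedge\min_j|\omega-\omega_j|$.

For each $j$, the values of $L$ for which $e^{iL\omega_j}$ is within arc length $\pi/(2n)$ of $-\lambda\hat g(\omega_j)$ form a periodic set of density $1/(2n)$. Arbitrarily large $L$ avoid all these sets, and we use only such $L$. The numbers $|\hat E_L(\omega_j)|$ are then bounded away from zero.

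Because $\hat E_L'=O(L)$, the same is true of $|\hat E_L|$ within a distance $c/L$ of the $\omega_j$, for a small constant $c$. Elsewhere, $|\hat E_L|\ge\kappa_1\big||\lambda\hat g|-1\big|$. Hence $1/\hat E_L=O(L)$ uniformly, and in particular $\hat f_L$ has no zeros. Now
$$1/\hat E_L=\kappa_1^{-1}e^{-iL\omega}\{1-(1-\kappa_1)\hat g/\hat E_L\}.$$
The function $\hat g/\hat E_L$ and its derivative have $L^2$ norms $O(L^3)$. By (2), $E_L$ has a convolution inverse with $\|E_L^{-1}\|=O(L^3)$.

*Step 2: moving the discrepancy beyond follow-up.* Given $w$, take $D$ from Lemma 1 with $x=a+\theta^{\rm T}w$. In a convolution with $D$, we may replace $g$ by $(1+d/dy)^4r$. Lemma 1(c) then gives $\|g^{*k}*D\|\le\{KA(t)\}^ks(x)$ for $k\ge1$. With $K_1=8K$, the series
$$\rho_1=\sum_{k\ge1}(-\lambda)^k\,\delta_{-kL}*g^{*k}*D$$
has norm at most $\zeta s(x)$. By telescoping,
$$E_L*(D+\rho_1)=\kappa_1\delta_L*D .$$

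Let $D_L$ be the restriction of $D$ to $|y|>L/2$, and put $\rho_2=-\kappa_1E_L^{-1}*\delta_L*D_L$. By Lemma 1(b) and Step 1, $\|\rho_2\|=O(1/L)s(x)$, uniformly in $w$. Furthermore,
$$f_L*(D+\rho_1+\rho_2)=\kappa_1\,g_4*\delta_L*(D-D_L),$$
and the right side vanishes on $(-\infty,L/2)$.

*Step 3: the two models.* Since $\nu$, $D$ and $D_L$ are odd, $\rho=\nu-\rho_1-\rho_2$ has total mass zero. For large $L$, its positive and negative parts have a common mass $m\le(1+\zeta)s(x)$. Put
$$M_\pm=(\delta_{\pm d}+\rho^\mp)/(1+m).$$
By Step 2, $f_L*M_+=f_L*M_-$ on $(-\infty,L/2)$. For the exceptional $w$ with $\beta_0^{\rm T}w+L/2\le\tau$, use $M_\pm=(\delta_d+\delta_{-d})/2$ instead.

Draw $V\sim M_\pm$ and $e\sim f_L$ independently. Define $X$ and $\epsilon$ by (4), and let $C\equiv\tau$. The two laws of $(W,Y)$ agree on $\{Y\le\tau\}$, so the models are equivalent. As $L\to\infty$, their misrecording probabilities are at most $(1+\zeta)\bar q+o(1)<\eta$. The long-term component of the error lies beyond $\tau$ once $L>\tau+1$.

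It remains to bound $P(Y>\tau)$. It is at most $\kappa_1+P(\beta_0^{\rm T}W+V+e_0>\tau)$, where $e_0\sim f$ is independent of $(W,V)$. The shifts $-kL$ in $\rho_1$ are negative. Given $w$, the upper tail of $V$ is therefore at most $\|\rho_2\|$ plus that of
$$\delta_d+\delta_{-d}+|\nu|+\sum_{k\ge1}\lambda^k|g^{*k}*D| .$$
This measure has bounded mass and depends on neither $L$ nor $\tau$. By dominated convergence, $P(Y>\tau)\le\kappa$ if we take first $\tau$ and then $L$ sufficiently large. $\square$

Theorem 2 follows with the same choice of $a$, $\theta$ and $t$ as before.

## Appendix C: Proofs of Theorems 3 and 4

Tightness of $W$ and compactness of the unit sphere give, under C2,
$$\lim_{\varrho\downarrow0}\ \sup_{\|v\|=1,\ a}P(|v^{\rm T}W-a|\le\varrho)=1-2\eta^*<1. \tag{5}$$

**Lemma 3.** *Assume C2.*

*(a) $B$ is finite and continuous on $(0,\eta^*)$.*

*(b) If $\Theta_0(\eta)$ is bounded, then $B_0$ is right continuous at $\eta$.*

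*(c) For small $\eta$, $\Theta_0(\eta)$ is bounded. As $\eta\to0$,*
$$B(\eta)\sim B_0(\eta)\sim\eta\big/\min\{E|a+\theta^{\rm T}W|:a\in\mathbb R,\ u^{\rm T}\theta=1\}.$$

*(d) If $W$ is bounded, then $B_0(\eta)=B(\eta)$ for all small $\eta$.*

*Proof.* Both $J$ and $J_0$ are Lipschitz. Also $J_0\le J$, and $J$ is nondecreasing along rays, so $B\le B_0$.

(a) By (5), $\liminf_{\|\theta\|\to\infty}J(\theta)\ge\eta^*$. The sets $\{J\le\eta\}$ are thus compact and nested, which gives finiteness and right continuity. Suppose that $\theta\ne0$ and $J(\theta)\le\eta$, and let $a$ attain the infimum. Then $0<|a+\theta^{\rm T}W|<\pi/2$ with positive probability, since otherwise $J(\theta)\ge\eta^*$. Hence $J(r\theta)<\eta$ for $0<r<1$, which gives left continuity.

(b) The closed star-shaped sets $\Theta_0(\eta')$ decrease to $\Theta_0(\eta)$ as $\eta'\downarrow\eta$. Eventually they miss a large sphere and are compact.

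(c) As $\theta\to0$, a minimizing $a$ is $O(\|\theta\|)$, after reduction modulo $\pi$ in the case of $J_0$. By dominated convergence, both $J(\theta)$ and $J_0(\theta)$ equal $\{1+o(1)\}\min_aE|a+\theta^{\rm T}W|$, uniformly in the direction of $\theta$. The last minimum is a norm in $\theta$. Since the two defining sets are star-shaped, they lie in a ball of radius $O(\eta)$, and the claim follows.

(d) For small $\eta$ and $\theta\in\Theta_0(\eta)$, the range of $\theta^{\rm T}W$ lies in a closed interval $I$ of length at most $\pi/2$. The function $q_0$ has period $\pi$ and is concave on $[0,\pi]$. The infimum defining $J_0(\theta)$ is therefore attained at some $a$ with $0\in a+I$. On $a+I$ we have $q_0=q$, so $J_0(\theta)=J(\theta)$. $\square$

**Lemma 4.** *Let $\phi_*(t)=\min_{0\le\omega\le t}|\phi(\omega)|>0$. For $j=1,2$,*
$$R_j(\eta,\kappa)\le B\{\eta+4\kappa/\phi_*(t)\}/t .$$

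*Proof.* Take two equivalent models, with slopes $\beta_\pm$ and locations $\mu_\pm$.

In $\mathcal P_1$, each law of $(W,Y)$ is within $2\kappa$, in norm, of the common law of $(W,\tilde Y)$. In $\mathcal P_2$, both models have the same $\tau$, which is the upper endpoint of $\tilde Y$. Independent censoring identifies the conditional hazard of $Y$ up to $\tau$, so the two laws of $(W,Y)$ agree on $\{Y\le\tau\}$. Replacing the error laws by $F_0(\cdot-\mu_\pm)$ changes each by at most $2\kappa$. In either class we obtain laws $P_\pm$ of $(W,Y)$ with errors distributed as $F_0(\cdot-\mu_\pm)$, and $\|P_+-P_-\|\le8\kappa$.

Write $\mu_\pm+\beta_\pm^{\rm T}w=m(w)\pm d(w)$ and $\omega(w)=t\wedge\{\pi/(2|d(w)|)\}$. Define
$$\Psi(w,y)=\frac{\operatorname{sgn}d(w)}{1+s(td(w))}\operatorname{Im}\frac{e^{i\omega(w)\{y-m(w)\}}}{\phi(\omega(w))}.$$
Under $P_+$,
$$E(\Psi\mid W,Z)=\frac{\operatorname{sgn}d}{1+s(td)}\sin\{\omega(d+Z)\}.$$
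This equals $q(td)$ when $Z=0$, and is always at least $-1/\{1+s(td)\}=q(td)-1$. Thus $E_+\Psi\ge Eq(td)-\eta$. In the same way, $-E_-\Psi\ge Eq(td)-\eta$. Since $|\Psi|\le1/\phi_*(t)$, adding the two inequalities gives
$$J\{t(\beta_+-\beta_-)/2\}\le Eq(td)\le\eta+4\kappa/\phi_*(t).\qquad\square$$

**Proof of Theorem 3.** Fix $0<\zeta<1$. For $t=(1-\zeta)t_\kappa$, C4 gives $\kappa/\phi_*(t)\to0$. By Lemmas 3 and 4,
$$\limsup_{\kappa\to0}t_\kappa R_j\le B(\eta)/(1-\zeta).$$

For $t=(1+\zeta)t_\kappa$, we have $A(t)/\kappa\to0$. Choose $(a,\theta)$ with $\bar q\le\eta/(1+2\zeta)$ and $u^{\rm T}\theta=B\{\eta/(1+2\zeta)\}$. Propositions 1 and 2 apply for small $\kappa$ and give
$$\liminf_{\kappa\to0}t_\kappa R_j\ge\frac{1-\zeta}{1+\zeta}B\{\eta/(1+2\zeta)\}.$$
Let $\zeta\to0$. $\square$

**Proof of Theorem 4.** We begin with $U_h$. Pairs containing a misrecorded member contribute at most $K\eta$ to its norm.

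For a correctly recorded pair, put $c=C-\beta^{\rm T}W$ and define $c'$ likewise. At $b=\beta$, the product of $\Delta$ and the indicator is $I(\epsilon\le c\wedge c'\wedge\epsilon')$. Its conditional expectation is symmetric in the two members, so these pairs contribute zero.

Now let $b=\beta+rv$ with $\|v\|=1$, and put $d=v^{\rm T}(W-W')$. The contribution of each pair to $v^{\rm T}U_h(b)$ is nondecreasing in $r$. For an uncensored, correctly recorded pair, it has risen by $h(W)h(W')|d|$ if $\epsilon-\epsilon'$ lies strictly between $0$ and $rd$.

Choose $y_0$ and $\zeta>0$ with $\kappa_0/\bar F_0(y_0)\le2\eta^*-4\zeta$, and let $\eta\le\zeta$. Let $\mu$ be the error location. A correctly recorded member with $c<\mu+y_0$ is censored with probability at least $\bar F_0(y_0)$. Therefore
$$P(X=W,\ c\ge\mu+y_0)\ge1-2\eta^*+3\zeta .$$
By (5), there are fixed $\varrho\in(0,1]$ and $K_2$ such that the following holds with probability at least $\zeta^2$: both members belong to this event, $\|W\|,\|W'\|\le K_2$, and $|d|>\varrho$.

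Since $f$ is positive and continuous, the probability that $\epsilon,\epsilon'\le\mu+y_0$ and that $\epsilon-\epsilon'$ lies between $0$ and $rd$ is then at least a constant times $r$, for $r\le1$. Hence, for some $c_1>0$,
$$v^{\rm T}U_h(\beta+rv)\ge c_1(r\wedge1)-K\eta .$$
For small $\eta$, all zeros lie within $K\eta/c_1$ of $\beta$. The function $U_h$ is continuous, because $\epsilon$ has a density, so a zero exists by Brouwer's theorem.

Equivalent models have the same $U_h$, and so $R_1\le K\eta/c_1$. This is the required upper bound for $\kappa>\eta/2$. For $\kappa\le\eta/2$, choose $t$ with $\phi_*(t)=\kappa/\eta$. By C4, $t$ is at least a constant times $\{\log(e+\eta/\kappa)\}^{1/\gamma}$. Lemmas 3 and 4 give $R_1\le B(5\eta)/t=O(\eta/t)$.

For the lower bound, use Proposition 1 with $\zeta=1/2$, $a=0$ and $\theta=\eta u/(2E\|W\|)$, so that $\bar q\le\eta/2$. Take the smallest $t\ge2$ with $KA(t)\le1\wedge(\kappa/\eta)$. Both models belong to $\mathcal P_1(\eta,\kappa)$, and $t=O[\{\log(e+\eta/\kappa)\}^{1/\gamma}]$ by C4. $\square$

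## Appendix D: Proof of Theorem 5

Write $\xi=\xi_N$ and $l=l_N$. All probability statements are uniform over the models considered.

**Lemma 5.** *For any fixed family of polynomially many functions with $|\psi|\le1$, with probability tending to one,*
$$\max_\psi|\hat E\psi-E\psi(W,Y)|\le K\xi l .$$

*Proof.* Let $Q_0(y)=P(C^0\le y,\ C^0<Y)$ and $Q_1(y)=P(Y\ge y)G(y)$. Where $Q_1(y)>0$, we have $-\log G(y)=\int^ydQ_0/Q_1$.

Removing $C^1$ changes an observation with probability at most $\kappa$. Apply Hoeffding's inequality to the independent cluster averages on a grid of quantiles. By monotonicity, $\sup|\hat Q_j-Q_j|\le K\xi$ for $j=0,1$, with probability tending to one.

If $Q_1(y)\ge2K\xi$, then $\hat Q_1\ge Q_1/2$ up to $y$. Integrating over $(-\infty,y)$,
$$\Big|\int\frac{d\hat Q_0}{\hat Q_1}-\int\frac{dQ_0}{Q_1}\Big|\le\int\frac{2K\xi}{Q_1}\frac{dQ_0}{Q_1}+\Big|\int\frac{d(\hat Q_0-Q_0)}{\hat Q_1}\Big|\le\frac{2K\xi\log(1/\pi_0)+4K\xi}{Q_1(y)} .$$
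The second integral is bounded by parts, using the monotonicity of $1/\hat Q_1$. Since $\hat G,G\ge\pi_0$, it follows for all $y$ that
$$|1/\hat G(y)-1/G(y)|\le K'\min\{1,\ \xi/P(Y\ge y)\}.$$

The function $y\mapsto P(Y\ge y)$, evaluated at $Y$, is stochastically at least as large as a uniform variable. The right side thus has mean $O(\xi l)$ at $y=Y$. By Hoeffding's inequality, its empirical average is also $O(\xi l)$.

Finally, $E\{\Delta\psi/G(\tilde Y)\}$ is within $\kappa/\pi_0$ of $E\psi(W,Y)$. Hoeffding's inequality and a union bound finish the proof. $\square$

Work on the event that Lemma 5 holds for all functions in Steps 2 and 3, and that $|\mathbb P_Nq_0(x)-Eq_0(x)|\le1/(4l)$ for all candidate pairs. Its probability tends to one. Boundedness of $\Theta_0(\eta)$ implies $\eta<1/2$. Let $b^*$ be the net point nearest to $\beta$.

By (1),
$$|Ee^{it(Y-b^{\rm T}W)}|=|\phi_F(t)|\,\big|Ee^{it\{(\beta-b)^{\rm T}W+Z\}}\big| .$$
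This is at most $|\phi_F(t)|$ for every $b$, and at least $\{1-2\eta-O(1/N)\}|\phi_F(t)|$ for $b=b^*$. For large $N$, we conclude that $\hat t\ge t_N(F)-1/N$, and that $|\phi_F(t)|\ge\xi l^3/2$ at all grid frequencies $t\le\hat t$.

At such a frequency, let $\ell^*$ have slope $b^*$ and the phase nearest to $\arg\phi_F(t)$. Integrating first over $\epsilon$, the population version of $S_t(\ell^*,\ell')$ equals
$$|\phi_F(t)|\left[E\left\{\frac{\operatorname{sgn}(\sin x)}{1+|\sin x|}\sin(x+tZ)\right\}+O(1/N)\right].$$
As in Lemma 4, the expectation is at least $Eq_0(x)-\eta$. If $\mathbb P_Nq_0(x)>\eta+1/l$, the display is therefore at least $\xi l^2/4$. This exceeds the error $K\xi l$ of Lemma 5, so $b^*$ is retained.

Let $b$ and $b'$ be retained slopes. Because $S_t(\ell,\ell')=-S_t(\ell',\ell)$, their retained candidates must satisfy $\mathbb P_Nq_0(x)\le\eta+1/l$ at each grid frequency $t\le\hat t$. Since $J_0$ is Lipschitz and $\mathbb B$ is bounded,
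$$J_0\{t(b-b')/2\}\le\eta+3/l\qquad\text{for all real }t\in[0,\hat t].$$
Thus $\hat t(b-b')/2\in\Theta_0(\eta+3/l)$, and
$$|\hat\vartheta-u^{\rm T}\beta|\le B_0(\eta+3/l)/\hat t+N^{-2}.$$
Multiply by $t_N(F)\in[1,N]$ and apply Lemma 3(b). $\square$

## References

Beyhum J, Van Keilegom I (2021) Robust censored regression with l1-norm regularization. arXiv:2110.01923

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. Z Wahrsch Verw Gebiete 65:181–237

Boas RP (1954) Entire functions. Academic Press, New York

Cai TT, Jin J (2010) Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann Stat 38:100–145

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Diakonikolas I, Gao C, Kane DM, Pensia A, Xie D (2026) Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228

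Diakonikolas I, Iakovidis G, Kane DM, Liu S (2026) Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130

Fu L, Yang Z, Zhou Y, Wang Y-G (2020) An efficient Gehan-type estimation for the accelerated failure time model with clustered and censored data. arXiv:2003.03948

Fygenson M, Ritov Y (1994) Monotone estimating equations for censored data. Ann Stat 22:732–746

Heller G (2007) Smoothed rank regression with censored data. J Am Stat Assoc 102:552–559

Jin Z, Lin DY, Ying Z (2006) Rank regression analysis of multivariate failure time data based on marginal linear models. Scand J Stat 33:1–23

Kotekal S, Gao C (2024) Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350

Koul H, Susarla V, Van Ryzin J (1981) Regression analysis with randomly right-censored data. Ann Stat 9:1276–1288

Le Cam L (1973) Convergence of estimates under dimensionality restrictions. Ann Stat 1:38–53

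Naranjo JD, Hettmansperger TP (1994) Bounded influence rank regression. J R Stat Soc B 56:209–220

Peterson AV (1976) Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. Proc Natl Acad Sci USA 73:11–13

Salibian-Barrera M, Yohai VJ (2008) High breakdown point robust regression with censored data. Ann Stat 36:118–146

Tsiatis A (1975) A nonidentifiability aspect of the problem of competing risks. Proc Natl Acad Sci USA 72:20–22
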